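\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,url}
\newtheorem{condition}{Condition}
\def\OPT{\mathrm{OPT}}
\def\REW{\mathrm{REW}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}
\title{Penalised FTRL With Replenishable Knapsacks:\\ Optimal Adversarial Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper we determine the optimal competitive ratio for adversarial bandits with replenishable knapsacks, measured against the best fixed distribution over arms that is run until a resource is exhausted. With horizon $T$, initial budget $B$ and no guaranteed replenishment, the best known ratio is of order $T/B$. We give a Penalised FTRL algorithm that reduces this to a polylogarithm when one resource is replenishable. For budgets $B$ and additive errors $A$ polynomially between $\sqrt T$ and $T$, its ratio is $(1+o(1))\ln(T/A)$ when that resource is the only one, and $(1+o(1))\ln(T/A)\ln(T/B)$ when there are also ordinary resources. Both ratios are optimal, including the leading constant. The restriction to one replenishable resource is necessary: with two, and $A\le B$, the optimal ratio is $\Theta(T/B)$, even under full information.
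\end{abstract}
\keywords{FTRL \and bandits with knapsacks \and exact penalties \and competitive ratio}

%%%%%%%%%%%%
\section{Introduction}

Bandits with knapsacks (BwK) \cite{bks} is the standard model of online learning with limited supplies, and covers problems such as dynamic pricing and budgeted bidding. When the inputs are adversarial, sublinear regret is impossible, but a competitive ratio logarithmic in the horizon is achievable \cite{isss,ks}. These results assume that supplies only go down. A shop, however, can restock, and a bidder with a return-on-spend target gains slack from a cheap win. Knapsacks that can be refilled were introduced in \cite{kk} for stochastic inputs, and the adversarial version was taken up in \cite{bccf}.

The model has $T\ge2$ rounds, arms $a\in\{0,\dots,K-1\}$ and $m$ resources, each with initial budget $B\le T$. In round $t$ the learner pulls an arm $a_t$ and observes only its reward $r_t(a_t)\in[0,1]$ and consumptions $c_t^{(j)}(a_t)$, $j=1,\dots,m$. The functions $r_t,c_t^{(j)}$ are fixed in advance by an adversary. Resources $1,\dots,s$ are \emph{replenishable}, meaning that $c_t^{(j)}(a)\in[-1,1]$. The others are \emph{ordinary}, meaning that $c_t^{(j)}(a)\in[0,1]$. Arm $0$ is a \emph{void} arm, with $r_t(0)=0$ and $c_t^{(j)}(0)\le0$. The \emph{stock} of resource $j$ after round $\tau$ is $B-\sum_{t\le\tau}c_t^{(j)}(a_t)$. While any stock is below $1$ only the void arm may be pulled, so stocks are never negative. The learner collects $\REW=\sum_{t\le T}r_t(a_t)$.

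If the void arm is guaranteed to restore $\beta$ units of every resource in every round, the algorithm of \cite{bccf} has ratio $(1+\beta)/(\beta+B/T)$. This is a constant when $B=\Omega(T)$ or $\beta=\Omega(1)$, but it is polynomial when, say, $\beta=0$ and $B=T^{0.9}$. It has remained open whether the logarithmic ratios of BwK survive replenishment. Here we settle this question by adapting the Penalised Follow-The-Regularised-Leader (FTRL) approach of Leith and Iosifidis \cite{li}.

\emph{Choice of Benchmark.} Extend $r_t$ and $c_t^{(j)}$ linearly to the simplex $\Delta$ of distributions over arms. It is not enough to require that a comparator balance its consumption at time $T$. An arm could earn and consume $1$ per round in the first half of the horizon and repay in the second half, collecting $T/2$ where any learner collects at most $B$. As in \cite{li}, we therefore require feasibility on every prefix:
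\[
\hat X_\tau:=\Big\{x\in\Delta:\ \sum_{i=1}^t c_i^{(j)}(x)\le B,\ \forall j\le m,\ t\le\tau\Big\},\qquad
\OPT:=\max_{\tau\le T}\max_{x\in\hat X_\tau}\sum_{t=1}^\tau r_t(x).
\]
This is the reward of the best fixed distribution, stopped when it first runs out of a resource. For $s=0$ it is the usual BwK benchmark, in the form used in \cite{ks}. An algorithm has \emph{ratio $\alpha$ with additive error $A$} if $\OPT\le\alpha(\E[\REW]+A)$ on every instance. We write $\alpha^*$ for the infimum of the achievable ratios.

Table \ref{tab} summarises our results. Being able to replenish a single resource costs nothing to first order, since the matching lower bound does not use replenishment. Adding an ordinary resource costs exactly one more logarithm. Making a second resource replenishable removes all advantage of the benchmark $\OPT$ over the best unconstrained arm.

\begin{table}[t]
\centering
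\caption{Optimal ratios for $T^{1/2+c}\le A,B\le T^{1-c}$, $m=T^{o(1)}$ and $1+\ln^4T\le K\le T^{o(1)}$ (Corollary \ref{cor:ratios}). The best previous ratio is of order $T/B$ in every row.}\label{tab}
\begin{tabular}{l@{\qquad}l}
\toprule
Resources & $\alpha^*$\\
\midrule
One replenishable, no others ($s=m=1$) & $(1+o(1))\ln(T/A)$\\
One replenishable, some ordinary ($s=1<m$) & $(1+o(1))\ln(T/A)\ln(T/B)$\\
Two or more replenishable ($s\ge2$) & $\Theta(T/\max\{A,B\})$\\
\bottomrule
\end{tabular}
\end{table}

%%%%%%%%%%%%
\section{Related Work}

For adversarial BwK with ordinary resources, Immorlica et al \cite{isss} obtain ratio $O(m\log T)$ and prove an $\Omega(\log T)$ lower bound. Kesselheim and Singla \cite{ks} improve the upper bound to $O(\log m\log T)$. Both analyses use non-negativity of consumption, which ensures that a feasible comparator consumes at most $B$ on \emph{every subset} of the rounds. With replenishment it may consume order $T$ on a subset.

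Kumar and Kleinberg \cite{kk} prove instance-dependent regret bounds for replenishable knapsacks with i.i.d.\ inputs. The closest work to ours is that of Bernasconi et al \cite{bccf}. Writing $\nu=\beta+B/T$, they obtain ratio $(1+\beta)/\nu$ with additive error $\tilde O(m^4\nu^{-2}\sqrt{KT})$. Their benchmark is the best unconstrained arm, which is at least $\OPT$, and their algorithm also has sublinear regret on i.i.d.\ inputs, which we do not address. Replenishment is studied in \cite{yang,chiefari} for online allocation, where each request is seen before acting. The ratios there are again governed by the per-round budget and the guaranteed replenishment. For general long-term constraints sublinear regret is ruled out by \cite{mty}, and the ratios in \cite{unifying,noregret} grow as the inverse of a Slater margin that must hold in every round.

Leith and Iosifidis \cite{li} study full-information online convex optimisation with time-varying constraints. We take three ideas from them: to compete with prefix-feasible actions; to give FTRL an exact penalty \cite{zangwill} on the \emph{accumulated} constraint instead of the current one; and to raise the penalty weight until violation stops. Their main theorem assumes a penalty growth condition and bounds the violation of the time-averaged constraint functions. It does not control the learner's stock, so a different penalty and analysis are needed here.

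Several other ingredients are also borrowed. Prices that rise geometrically with use go back to \cite{aap}, and such balancing rules are extended to externally supplied restocking in \cite{fns}. Regret on a weighted selection of rounds is studied in \cite{bm}. Our lower bounds build on the one-way and two-way trading games of \cite{efkt}; a gadget of the one-way type also underlies the lower bound in \cite{isss}. The main new step is to couple two learners so that one of them produces whatever the other's prices overcharge the comparator.

%%%%%%%%%%%%
\section{Preliminaries}

\subsection{Exact Penalties}
Suppose $\hat x$ maximises $f(x)-\gamma\max\{0,g(x)\}$ and that $g(z)\le0$ for some point $z$. Comparing $\hat x$ with $z$ gives
\[
\gamma\max\{0,g(\hat x)\}\le f(\hat x)-f(z).
\]
The penalty is thus at most the range of the objective, and a large $\gamma$ forces a small violation. Zangwill \cite{zangwill} showed that for convex programs with $g(z)<0$, a finite $\gamma$ removes the violation altogether. We will use an online form of this argument, proved below, in which $z$ is the void arm and its slack $B$ absorbs the residual violation.

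\subsection{FTRL Results}
Fix $\eps\in(0,1/10]$ and $\delta\in(0,1)$, and define
\[
L=\Big\lceil\frac{2\ln(mT)}{\eps}\Big\rceil,\quad N=K(L+1),\quad \iota=\ln\frac{3(N+2)T}{\delta},\quad R=11\sqrt{KT\iota}.
\]

\begin{condition}[Base Learner]\label{cond:base}
There are $n\le N$ experts. In round $t$: (i) the learner is told their advice $\pi_{t,e}\in\Delta$ and a scale $\Lambda_t$, where $0<\Lambda_1\le\Lambda_2\le\cdots$; (ii) there is a hidden payoff $u_t(a)\in[-\Lambda_t,\Lambda_t]$ for each arm; (iii) the advice, scale and payoffs are determined by the history before round $t$; and (iv) a fresh coin selects the learner with probability $q$. If selected, written $\chi_t=1$, the learner draws $a_t$ and observes $u_t(a_t)$. Otherwise $\chi_t=0$.
\end{condition}

The base learner starts from uniform weights $w_1$ and, when selected, draws $a_t$ from $x_t=\sum_ew_{t,e}\pi_{t,e}$. With $\theta=\sqrt{\iota/(KT)}$ and $g_t=(1-u_t/\Lambda_t)/2$, it updates
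\begin{align}
Z_t=\frac{\chi_tg_t(a_t)}{x_t(a_t)+\theta},\qquad
w_{t+1,e}=\Big(1-\frac1T\Big)\frac{w_{t,e}\exp(-\theta\pi_{t,e}(a_t)Z_t)}{\sum_fw_{t,f}\exp(-\theta\pi_{t,f}(a_t)Z_t)}+\frac1{nT}.\label{eq:update}
\end{align}
This is entropic FTRL over sequences of experts, written in fixed-share form \cite{hw,vovk}, with the advice scheme of \cite{exp4} and the loss estimates of \cite{neu}. By a \emph{fixed mixture} we mean a sequence $\pi_t=\sum_ep_e\pi_{t,e}$ in which the distribution $p$ does not depend on $t$. The next lemma is a routine variant of the bounds in \cite{neu}; a proof is in the Appendix.

\begin{lemma}[Interval Regret]\label{lem:base}
Under Condition \ref{cond:base}, with probability at least $1-\delta/3$, all $t_0\le\tau\le T$ and all fixed mixtures $\pi$ satisfy
\[
\sum_{t=t_0}^\tau\chi_tu_t(a_t)\ge q\sum_{t=t_0}^\tau u_t(\pi_t)-\Lambda_\tau R.
\]
\end{lemma}

%%%%%%%%%%%%
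\section{Penalised FTRL With Replenishment}

\subsection{Penalties For A Resource That Can Be Refilled}\label{sec:ladder}

Consider one resource, from which a learner draws $d_t\in[-1,1]$ in round $t$. One option is to penalise $\sum_t\max\{0,d_t\}$ and use an algorithm for ordinary BwK. But an arm that alternately restores and consumes one unit is then charged $T/2$, although it is feasible throughout. Another option is to charge $\lambda_td_t$ at a price $\lambda_t$ that follows scarcity. Refunds can then cancel earlier payments, so a high price no longer shows that the learner has paid much.

We instead penalise the \emph{peak of the running sum} of the draws. Like the penalty in \cite{li}, this is zero exactly when every prefix sum is non-positive. The right penalty weight is unknown, so we keep a ladder of weights, each with its own running sum. A ladder is specified by a floor $\omega$ and a sequence of supplies $S_t$.

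\begin{condition}[Ladder]\label{cond:ladder}
The floor satisfies $R/(mL)\le\omega\le T/(2m)$. The supply $S_t$ is known before round $t$, and $2LR/\eps^2\le S_1\le S_2\le\dots\le S_T\le2T$.
\end{condition}

For levels $k=0,\dots,L$ define
\[
\gamma_k=\frac{\omega}{2T}(1+\eps)^k,\qquad M=\frac1{1-3\eps}\Big(1+\frac{\ln(3T/(\eps\omega))}{\ln(1+\eps)}\Big).
\]
We have $(1+\eps)^L\ge mT$ and $\omega S_1\ge2R^2/(m\eps^2)\ge242T/(m\eps^2)$. These give the first inequality below. It implies $(1+\eps)^L>3T/(\eps\omega)\ge60$, which gives the other two:
\begin{align}
\gamma_LS_1>3T/\eps,\qquad 1/\eps\le M\le2L.\label{eq:params}
\end{align}

Each draw $d_t$ is booked to one level $k_t$. Let $D_k(\tau)=\sum_{t\le\tau:\,k_t=k}d_t$, and let $\bar D_k(\tau)=\max_{0\le t\le\tau}D_k(t)\ge0$ be its peak. Level $k<L$ is \emph{open} in round $t$ if
\[
\gamma_kS_t\ge\omega\quad\text{and}\quad D_k(t-1)<S_t/M.
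\]
Level $L$ is always open, and $k_t$ is the lowest open level. So the weight rises as levels fill, and falls when new supply reopens them. The penalty is
\begin{align}
H(\tau)=\sum_{k=0}^L\gamma_k\bar D_k(\tau).\label{eq:penalty}
\end{align}
A bandit learner needs a payoff in each round, so we charge a smoothed slope of \eqref{eq:penalty}. The \emph{price} in round $t$ is
\[
\lambda_t=\gamma_{k_t}\xi_t,\qquad \xi_t=\max\Big\{0,\ 1-\frac{\bar D_{k_t}(t-1)-D_{k_t}(t-1)}{\sqrt T}\Big\}.
\]
We also write $\bar\gamma_\tau=\max_{t\le\tau}\gamma_{k_t}$ and $y_t^k=\xi_t\mathbf 1\{k_t\ge k\}\in[0,1]$. The quantities $\lambda_t$, $\bar\gamma_t$ and $y_t^k$ are all known before round $t$. Condition \ref{cond:ladder} is assumed in the next three lemmas, which hold for every sequence of draws.

\subsubsection{Penalties Which Are Large When The Learner Overspends.}

\begin{lemma}[Payments]\label{lem:pay}
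For every $\tau$, $\ \sum_{t\le\tau}\lambda_td_t\ge H(\tau)-2\bar\gamma_\tau\sqrt T/\eps$.
\end{lemma}
\begin{proof}
Let $\phi(z)=\int_0^z\min\{1,\max\{0,1-v/\sqrt T\}\}\,dv$. Then $\phi(z)=z$ for $z\le0$, $\phi\le\sqrt T/2$, and $\phi'$ is $1/\sqrt T$-Lipschitz. Take a round with $k_t=k$, and let $z$ and $z'$ be the values of $\bar D_k-D_k$ before and after it. Then $\xi_t=\phi'(z)$ and $z'=\max\{0,z-d_t\}$, and the peak grows by $b_t=\max\{0,d_t-z\}$. Hence
\[
\phi(z')-b_t=\phi(z-d_t)\ge\phi(z)-\xi_td_t-\frac1{2\sqrt T}.
\]
Summing over the rounds booked to level $k$, starting from $z=0$, gives $\sum_{t\le\tau:\,k_t=k}\xi_td_t\ge\bar D_k(\tau)-\sqrt T$. Now multiply by $\gamma_k$ and sum over the levels used. Their weights total at most $\bar\gamma_\tau(1+\eps)/\eps$. \qed
\end{proof}

\begin{lemma}[Exactness]\label{lem:exact}
If $H(\tau)\le3T$ then $\sum_{t\le\tau}d_t\le(1-\eps)S_\tau$.
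\end{lemma}
\begin{proof}
Write $S=S_\tau$. The total draw is at most $\sum_k\bar D_k(\tau)$, and we split the levels into three groups. Those with $\gamma_kS>3T/\eps$ include level $L$, by \eqref{eq:params}, and their peaks total at most $H(\tau)\eps S/(3T)\le\eps S$. Those with $\gamma_kS<\omega$ have never been open. At most $(1-3\eps)M$ levels remain. Each is used only while its sum is below $S/M$, so its peak is at most $S/M+1$. The total is at most $\eps S+(1-3\eps)S+M$, and $M\le2L\le\eps S$. \qed
\end{proof}

\subsubsection{Penalties Which Are Small For The Comparator.}
If $k_t\ge k\ge1$ and $t\le\tau$, then level $k-1$ is closed in round $t$. Whichever of the two requirements fails, we have
\begin{align}
\gamma_{k-1}S_t\le\omega+M\gamma_{k-1}\bar D_{k-1}(\tau).\label{eq:closed}
\end{align}
Together with $\gamma_0S_t\le\omega$, this shows that the weight can be large only when the penalty is:
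\begin{align}
\bar\gamma_\tau S_1\le2\big(\omega+MH(\tau)\big).\label{eq:top}
\end{align}
Say that a real sequence $c_t$ is \emph{$\Gamma$-covered up to $\tau$}, where $\Gamma\ge0$, if
\[
\sum_{t\le\tau'}y_t^kc_t\le\Gamma S_{\tau'}\qquad\text{for all }\tau'\le\tau\text{ and }k=0,\dots,L.
\]

\begin{lemma}[Comparator Charge]\label{lem:charge}
If $c_t$ is $\Gamma$-covered up to $\tau$ then $\sum_{t\le\tau}\lambda_tc_t\le\Gamma\big(\eps MH(\tau)+(1+\eps L)\omega\big)$.
\end{lemma}
\begin{proof}
Decompose the price as $\lambda_t=\gamma_0y_t^0+\sum_{k=1}^L\eps\gamma_{k-1}y_t^k$. The first term contributes at most $\gamma_0\Gamma S_\tau\le\Gamma\omega$. For $k\ge1$, let $\tau'$ be the last round up to $\tau$ with $k_{\tau'}\ge k$; if there is none, term $k$ contributes zero. Since $y_t^k=0$ for $\tau'<t\le\tau$, inequality \eqref{eq:closed} gives
\[
\eps\gamma_{k-1}\sum_{t\le\tau}y_t^kc_t\le\eps\Gamma\gamma_{k-1}S_{\tau'}\le\eps\Gamma\big(\omega+M\gamma_{k-1}\bar D_{k-1}(\tau)\big).
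\]
Summing over $k$ completes the proof. \qed
\end{proof}

\subsection{The Penalised Learner}

A \emph{penalised learner} has an objective $v_t(a)\in[-1,1]$ with $v_t(0)\ge0$, a selection probability $q$, and at most $N$ experts, one of which always advises the void arm. It also has a set $J$ of resources. For each $j\in J$ it keeps a ladder with supply $S_t^{(j)}$ and draws $d_t=\chi_tc_t^{(j)}(a_t)$. Its ladders share one floor $\omega$, and so one value of $M$. It runs update \eqref{eq:update} with
\begin{align}
u_t(a)=v_t(a)-\sum_{j\in J}\lambda_t^{(j)}c_t^{(j)}(a),\qquad\Lambda_t=1+\sum_{j\in J}\bar\gamma_t^{(j)}.\label{eq:payoff}
\end{align}
Let $V(\tau)=\sum_{t\le\tau}\chi_tv_t(a_t)$. Put $\kappa=0$ if $J$ is empty, and otherwise
\begin{align}
\kappa=\frac{\eps M}{1-\eps}=(1+O(\eps))\ln\frac{3T}{\eps\omega}.\label{eq:kappa}
\end{align}

\begin{theorem}[Exact Penalty With Growing Supply]\label{th:learner}
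Suppose each ladder satisfies Condition \ref{cond:ladder}. On the event of Lemma \ref{lem:base}, the following hold for every $\tau$.
\begin{enumerate}
\item[(a)] For each $j\in J$, $\ \sum_{t\le\tau}\chi_tc_t^{(j)}(a_t)\le(1-\eps)S_\tau^{(j)}$.
\item[(b)] If $\pi$ is a fixed mixture and $c_t^{(j)}(\pi_t)$ is $\Gamma$-covered up to $\tau$ in ladder $j$ for each $j\in J$, then
\[
\sum_{t\le\tau}v_t(\pi_t)\le(1/q+\Gamma\kappa)\big(V(\tau)+R+mL\omega\big).
\]
\item[(c)] If all resources in $J$ are ordinary, then for $0\le t\le\tau$,
\[
V(t)-V(\tau)\le R+m\omega+\frac\eps4\big(V(\tau)+R+m\omega\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $H=\sum_{j\in J}H^{(j)}(\tau)$, $G=\sum_{j\in J}\bar\gamma_\tau^{(j)}$ and $W=V(\tau)+R+m\omega$. By \eqref{eq:top}, Condition \ref{cond:ladder} and $M\le2L$,
\begin{align}
\frac{RG}{2\eps}\le\frac{\eps(m\omega+MH)}{2L}\le\eps H+m\omega.\label{eq:scale}
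\end{align}
For any fixed mixture $\pi$, Lemmas \ref{lem:base} and \ref{lem:pay} give
\[
q\sum_{t\le\tau}u_t(\pi_t)-R(1+G)\le\sum_{t\le\tau}\chi_tu_t(a_t)\le V(\tau)-H+2G\sqrt T/\eps.
\]
Since $R\ge11\sqrt T$ and $\eps\le1/10$, we have $R+2\sqrt T/\eps\le R/(2\eps)$. So \eqref{eq:scale} yields
\begin{align}
q\sum_{t\le\tau}u_t(\pi_t)\le W-(1-\eps)H.\label{eq:master}
\end{align}
The void arm has $u_t(0)\ge0$. Taking it as $\pi$ shows that $0\le H\le W/(1-\eps)$.

\textit{(a)} Condition \ref{cond:ladder} implies $R\le T/2$ and $m\omega\le T/2$. Hence $W\le2T$ and $H\le3T$, and Lemma \ref{lem:exact} applies to each ladder.

\textit{(b)} If $J$ is empty this is \eqref{eq:master}. Otherwise \eqref{eq:payoff}, \eqref{eq:master} and Lemma \ref{lem:charge} give
\[
\sum_{t\le\tau}v_t(\pi_t)\le\frac Wq+\Gamma\big(\eps MH+m(1+\eps L)\omega\big)\le\frac Wq+\Gamma\kappa\big(W+m(1+\eps L)\omega\big),
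\]
where we used $\kappa\ge1$. The claim follows because $2+\eps L\le L$.

\textit{(c)} Charges for ordinary resources are non-negative, so $v_i\ge u_i$ in every round $i$. Applying Lemma \ref{lem:base} to the void arm on rounds $t+1,\dots,\tau$ gives $V(t)-V(\tau)\le R(1+G)$. By \eqref{eq:scale}, $RG\le2\eps^2H+2\eps m\omega\le\eps W/4+m\omega$. \qed
\end{proof}

\subsection{Main Result: Polylogarithmic Ratio With One Replenishable Resource}

Now let $s=1$. To use Theorem \ref{th:learner}(b) we must cover the consumption of a comparator $x\in\hat X_\tau$. This is immediate for an ordinary resource. For resource $1$ it is not, because $x$ might restock whenever our price is low and consume whenever it is high. However, prefix feasibility gives, for every $\tau'\le\tau$,
\begin{align}
\sum_{t\le\tau'}y_t^kc_t^{(1)}(x)\le B+\sum_{t\le\tau'}(1-y_t^k)\big(-c_t^{(1)}(x)\big).\label{eq:key}
\end{align}
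The last sum is the amount of resource $1$ \emph{produced} by playing $x$ with probability $1-y_t^k$. These probabilities are known before each round, so a second learner can compete with this strategy. What it produces is added to the supply of the first.

The \emph{Penalised FTRL algorithm} therefore runs two penalised learners. In each round a fresh coin selects exactly one of them to pull the arm.
\begin{itemize}
\item The \emph{producer} has $q=1-\eps$, objective $-c_t^{(1)}$ and floor $\omega_P=\eps B/(4mL)$. It has $J=\{2,\dots,m\}$, each with constant supply $(1-\eps)B$. Its experts are the pairs $(k,a)$ of a level and an arm. Expert $(k,a)$ advises arm $a$ with probability $1-y_t^k$ and the void arm otherwise, where $y_t^k$ comes from the spender's ladder for resource $1$.
\item The \emph{spender} has $q=\eps$, objective $r_t$ and floor $\omega_S=A/(2mL)$. Its experts are the $K$ arms and $J=\{1,\dots,m\}$. Each ordinary resource has constant supply $\eps B$, and resource $1$ has supply
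\[
S_t=B+\max_{0\le i<t}V_P(i).
\]
\end{itemize}
Subscripts $P$ and $S$ refer to the producer and the spender, so $V_P(i)$ is the producer's net output up to round $i$. A round takes $O((K+m)L)$ arithmetic operations.

\begin{theorem}[Penalised FTRL]\label{th:main}
Let $s=1$, $\ 2LR/\eps^3\le B\le T$ and $2R\le A\le T$. With probability at least $1-\delta$, every stock stays at least $1$ and
\[
\OPT\le\Big(\frac1\eps+\Gamma\kappa_S\Big)(\REW+A),\qquad
\Gamma=\begin{cases}\dfrac1{1-\eps}&m=1,\\[2mm]\max\Big\{\dfrac{1+\kappa_P}{1-\eps},\dfrac1\eps\Big\}&m\ge2.\end{cases}
\]
Here $\kappa_S=(1+O(\eps))\ln\frac{6mLT}{\eps A}$ and, for $m\ge2$, $\kappa_P=(1+O(\eps))\ln\frac{12mLT}{\eps^2B}$.
\end{theorem}
\begin{proof}
We analyse the algorithm as if it were never forced to pull the void arm. On the event that all stocks stay at least $1$, this run coincides with the actual one. The bounds on $A$ and $B$ give $R\le\eps B/4$ and ensure that every ladder satisfies Condition \ref{cond:ladder}. They also give
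\begin{align}
R+mL\omega_P\le\eps B/2,\qquad R+mL\omega_S\le A.\label{eq:slack}
\end{align}
With probability at least $1-\delta$ the event of Lemma \ref{lem:base} holds for both learners, and we work on this event. The expressions for $\kappa_S$ and $\kappa_P$ are \eqref{eq:kappa}.

\textit{Feasibility}: By Theorem \ref{th:learner}(a), the two learners together draw at most $(1-\eps)B$ of each ordinary resource. For resource $1$, Theorem \ref{th:learner}(c) for the producer and \eqref{eq:slack} give
\[
\max_{0\le t\le\tau}V_P(t)-V_P(\tau)\le\frac{\eps B}2+\frac\eps4\big(V_P(\tau)+B\big)\le\frac{3\eps}4S_{\tau+1}.
\]
That is, $B+V_P(\tau)\ge(1-3\eps/4)S_{\tau+1}$. By Theorem \ref{th:learner}(a) the spender has drawn at most $(1-\eps)S_{\tau+1}$. So every stock is at least $\eps B/4\ge1$.

\textit{Covering}: Fix $\tau$ and $x\in\hat X_\tau$. Fix also a level $k$ and a time $\tau'\le\tau$. Let $\pi_t$ play $x$ with probability $1-y_t^k$ and the void arm otherwise. This is a fixed mixture of the producer's experts. For an ordinary resource $c_t^{(j)}(0)=0$, so $0\le c_t^{(j)}(\pi_t)\le c_t^{(j)}(x)$. These terms sum to at most $B$ up to time $\tau$, so they are $1/(1-\eps)$-covered in the producer's ladder. Also $-c_t^{(1)}(\pi_t)\ge(1-y_t^k)(-c_t^{(1)}(x))$, because $c_t^{(1)}(0)\le0$. Put $\Gamma_1=(1+\kappa_P)/(1-\eps)$. Theorem \ref{th:learner}(b) for the producer, with \eqref{eq:key} and \eqref{eq:slack}, gives
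\[
\sum_{t\le\tau'}y_t^kc_t^{(1)}(x)\le B+\Gamma_1\Big(V_P(\tau')+\frac{\eps B}2\Big)\le B+\Gamma_1\big(S_{\tau'}-(1-\eps)B\big)\le\Gamma_1S_{\tau'}.
\]
The second step uses $V_P(\tau')\le S_{\tau'}-B+1$ and $1\le\eps B/2$. The third uses $\Gamma_1(1-\eps)\ge1$. Thus $c_t^{(1)}(x)$ is $\Gamma_1$-covered up to $\tau$ in the spender's ladder. For an ordinary resource, $c_t^{(j)}(x)$ is non-negative with sum at most $B$, so it is $1/\eps$-covered in the spender's ladder.

\textit{Reward}: Every consumption sequence of $x$ is therefore $\Gamma$-covered. Theorem \ref{th:learner}(b) for the spender and \eqref{eq:slack} give $\sum_{t\le\tau}r_t(x)\le(1/\eps+\Gamma\kappa_S)(V_S(\tau)+A)$. Rewards are non-negative, so $V_S(\tau)\le\REW$. \qed
\end{proof}

With $\eps=1/10$, Theorem \ref{th:main} gives ratio $O(\log T)$ for $m=1$ and $O(\log^2(mT))$ for every $m$. Both the additive error and the required budget are then $\tilde O(\sqrt{KT})$. The budget can also be treated as a permitted violation, as is usual for return-on-spend and other long-term constraints.

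\begin{corollary}[One Long-Term Constraint]\label{cor:soft}
Let $s=m=1$, and suppose there is no initial budget and the void arm is never forced. There is an algorithm such that, with probability at least $1-\delta$,
\[
\max_{\tau\le T}\sum_{t\le\tau}c_t^{(1)}(a_t)\le\tilde O(\sqrt{KT}),\qquad\sum_{t\le T}r_t(x)\le O(\log T)\,\REW+\tilde O(\sqrt{KT})
\]
for every $x\in\Delta$ whose consumption is non-positive on every prefix.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main} with $\eps=1/10$, $A=2R$ and the notional budget $B=2000LR$. If this exceeds $T$, both bounds are trivial. \qed
\end{proof}
In contrast to \cite{unifying,noregret}, Corollary \ref{cor:soft} needs no strictly feasible action. Its benchmark is correspondingly smaller than theirs.

\subsection{Necessity of the Logarithmic Factors}

All of our lower bounds hold even if the learner observes the whole of $r_t$ and $c_t^{(j)}$ after each round. Each uses a random instance, together with the fact that a guarantee on every instance implies $\E[\OPT]\le\alpha(\E[\REW]+A)$. Rewards and consumptions that we do not specify are zero.

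\begin{condition}[Polynomial Regime]\label{cond:regime}
For a fixed $c>0$, as $T\to\infty$: $\ T^{1/2+c}\le A,B\le T^{1-c}$, $\ m=T^{o(1)}$ and $1+\ln^4T\le K\le T^{o(1)}$.
\end{condition}

\begin{theorem}[One Replenishable Resource]\label{th:logs}
Let $s=1$ and assume Condition \ref{cond:regime}. Then $\alpha^*\ge(1-o(1))\ln(T/A)$. If $m\ge2$, then $\alpha^*\ge(1-o(1))\ln(T/A)\ln(T/B)$.
\end{theorem}
\begin{proof}
\textit{Markets}: Let $\eta=1/\ln T$ and $\ell=\lfloor T/(2\ln^2T)\rfloor$. For $U\in\{A,B\}$ define
\[
n=1+\Big\lfloor\frac1\eta\ln\frac{\ell}{U\ln^2T}\Big\rfloor,\qquad\rho_i=e^{\eta(i-n)},\qquad\Theta_U=1+(n-1)(1-e^{-\eta}).
\]
For large $T$ we have $B\le\ell$, $\ 1\le n\le\ln^2T$ and $\ell\rho_1\ge U\ln^2T$. Also $\Theta_U=(1+o(1))\ln(T/U)$.

A \emph{$U$-market} has $n$ phases of $\ell$ rounds and a hidden closing index $I\in\{1,\dots,n\}$. In phase $i\le I$, pulling an arm with label $i$ makes a trade: it consumes a fixed amount of an input resource and yields $\rho_i$ units of output. No other pull has any effect. Let $Q$ be the law with $Q(I\ge i)=\rho_1/\rho_i$. Summing over $i$ shows that $\E_Q[\rho_I]=\rho_1\Theta_U$.

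Suppose the learner's stock of the input allows at most $n_0$ trades. Fix its random seed, and let $n_i$ be the number of trades it makes in phase $i$ when $I=n$. It makes the same $n_i$ trades whenever $I\ge i$, since the instances agree through phase $i$. Hence
\begin{align}
\E_Q[\text{output}]=\E\sum_iQ(I\ge i)\rho_in_i=\rho_1\E\sum_in_i\le\rho_1n_0.\label{eq:market}
\end{align}

\textit{One resource}: Use one $A$-market with $I\sim Q$. A trade consumes $B/\ell$ of resource $1$, and the output is reward. Then $\E[\REW]\le\ell\rho_1$ by \eqref{eq:market}. The arm labelled $I$ is feasible, so $\E[\OPT]\ge\ell\rho_1\Theta_A$. Since $A\le\ell\rho_1/\ln^2T$, the first claim follows.

\textit{Two resources}: Run a $B$-market with rates $\rho_i$ and index $I$, and then an $A$-market with rates $\rho'_i$ and index $I'$. There is one arm for each pair of labels, so the instance fits in $T$ rounds and $K$ arms. In the first market a trade consumes $B/\ell$ of the ordinary resource $2$, and the output is resource $1$. In the second a trade consumes $\rho_I$ of resource $1$, and the output is reward. Draw $I'$ from the law $Q$ of the second market. Independently, draw $I$ from the tilted law $\tilde Q(i)=Q(i)\rho_i/(\rho_1\Theta_B)$ of the first.

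Arm $(I,I')$ produces $\ell\rho_I$ of resource $1$ and then consumes the same amount. It is feasible, so $\E[\OPT]\ge\ell\rho_1'\Theta_A$. Let $F$ be the learner's output in the first market. It can make at most $(B+F)/\rho_I$ trades in the second. Applying \eqref{eq:market} to the second market and then to the first,
\[
\E[\REW]\le\rho_1'\,\E_{\tilde Q}\Big[\frac{B+F}{\rho_I}\Big]=\rho_1'\frac{B+\E_Q[F]}{\rho_1\Theta_B}\le\frac{\ell\rho_1'}{\Theta_B}\Big(1+\frac1{\ln^2T}\Big).
\]
Finally $A\le\ell\rho_1'/\ln^2T=o(\ell\rho_1'/\Theta_B)$, so $\alpha^*\ge(1-o(1))\Theta_A\Theta_B$. \qed
\end{proof}

\subsection{Necessity of a Single Replenishable Resource}

In Theorem \ref{th:logs} each conversion costs the learner a logarithm, and there are only two conversions because resource $2$ cannot be bought back. Once it can be, the losses compound. The next result allows guaranteed replenishment, and so shows that the ratio $(1+\beta)/(\beta+B/T)$ of \cite{bccf} is optimal up to a constant even against $\OPT$, whenever $A=O(B+\beta T)$.

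\begin{theorem}[Two Replenishable Resources]\label{th:two}
There is an absolute constant $c_0>0$ with the following property. Let $s\ge2$, $\ 1\le B\le T$, $\ \beta\in[0,1]$ and $n=\lceil(6\ln(4T/B))^3\rceil$. If $K\ge2n+2$ and $T\ge8n^2$, there is a random instance, in which the void arm restores $\beta$ of each replenishable resource in every round, such that every learner has
\[
\E[\REW]\le2(B+\beta T),\qquad\text{while}\qquad\E[\OPT]\ge c_0T/2.
\]
\end{theorem}
\begin{proof}
\textit{Instance}: Call resource $1$ cash and resource $2$ the asset. There are $n$ cycles, numbered \emph{backwards} as $i=n,n-1,\dots,1$. Let $\sigma_i$ be independent uniform signs and $\eta_i=i^{-2/3}/2$. The asset has price $P_i$ at the start of cycle $i$, where $P_n=1$ and $P_{i-1}=P_i(1+\sigma_i\eta_i)$.

Cycle $i$ has two phases of $T_i=\lfloor T/(8i^2)\rfloor\ge T/(16i^2)$ rounds each. In the first, arm $\mathrm{buy}_i$ has consumption vector $(P_i,-1)/(1+P_i)$. In the second, arm $\mathrm{sell}_i$ has consumption vector $(-P_{i-1},1)/(1+P_{i-1})$. After the cycles $T_0\ge T/2$ rounds remain. In these, one further arm consumes one unit of cash and gives reward $1$.

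\textit{Learner}: Define wealth as reward so far, plus cash, plus the stock of the asset valued at the current price. The price moves between the two phases of each cycle. Wealth starts at $2B$ and is unchanged by pulling any non-void arm. A price move does not change its expectation, because $\sigma_i$ is independent of everything seen earlier. The void arm adds at most $\beta(1+P)$ in a round with price $P$, and $\E[P]=1$. Stocks are non-negative, so $\E[\REW]\le2B+2\beta T$.

\textit{Comparator}: The comparator trades only in cycles where the price rises. Set $Y_0=c_0T$. For $i\ge1$ set $Y_i=Y_{i-1}/(1+\eta_i)$ if $\sigma_i=1$, and $Y_i=Y_{i-1}$ otherwise. For each $i$ with $\sigma_i=1$ assign the weights
\[
x(\mathrm{buy}_i)=\frac{Y_i(1+P_i)}{P_iT_i},\qquad x(\mathrm{sell}_i)=\frac{Y_i(1+P_{i-1})}{P_iT_i}.
\]
Assign weight $Y_0/T_0$ to the reward arm, and let $\Sigma$ be the sum of all these weights.

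Suppose that $\Sigma\le1$ and $Y_n\le B$, and put the remaining weight on the void arm. In a rising cycle $x$ spends $Y_i$ of cash on $Y_i/P_i$ of the asset, and then sells that amount for $Y_{i-1}$. By induction it holds at least $Y_i$ of cash at the start of cycle $i$, and no stock becomes negative. In the last $T_0$ rounds it turns $Y_0$ of cash into reward. Hence $\OPT\ge c_0T$.

It remains to show that the two suppositions hold together with probability at least $1/2$. Each step of the recursion multiplies the mean of $Y$ by $1-\eta_k/(2+2\eta_k)\le e^{-\eta_k/3}$, and $\sum_{k\le i}\eta_k\ge i^{1/3}/2$. So $\E[Y_i]\le c_0Te^{-i^{1/3}/6}$. Since $\sum_k\eta_k^2\le1$, we also have $\E[1/P_i]=\prod_{k=i+1}^n(1-\eta_k^2)^{-1}\le e^2<8$. The weights of cycle $i$ total at most $3Y_i(1+1/P_i)/T_i$. Now $Y_i$ depends only on $\sigma_1,\dots,\sigma_i$ and $P_i$ only on the other signs, so they are independent. Therefore
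\[
\E[\Sigma]\le c_0C,\qquad C:=2+432\sum_{i\ge1}i^2e^{-i^{1/3}/6}<\infty.
\]
Take $c_0=1/(4C)$. Then $\E[\Sigma]\le1/4$, and $\E[Y_n]\le B/4$ by the choice of $n$. By Markov's inequality each supposition fails with probability at most $1/4$. \qed
\end{proof}

We can now establish Table \ref{tab}.

\begin{corollary}[Optimal Ratios]\label{cor:ratios}
Under Condition \ref{cond:regime},
\[
\alpha^*=\begin{cases}(1+o(1))\ln(T/A)&s=m=1,\\(1+o(1))\ln(T/A)\ln(T/B)\quad&s=1<m,\\ \Theta(T/\max\{A,B\})&s\ge2.\end{cases}
\]
\end{corollary}
\begin{proof}
The lower bounds are Theorem \ref{th:logs} and Theorem \ref{th:two} with $\beta=0$.

For $s=1$, apply Theorem \ref{th:main} with $\eps=1/\sqrt{\ln T}$, $\delta=1/T$ and additive error $A-1$. Its hypotheses hold for large $T$, and the failure event costs at most $1$ in expected reward. Since $mL/\eps^2=T^{o(1)}$, we get $\kappa_S=(1+o(1))\ln(T/A)$ and, when $m\ge2$, $\kappa_P=(1+o(1))\ln(T/B)$. Both dominate $1/\eps$.

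For $s\ge2$, the ratio $T/A$ is trivial because $\OPT\le T$. To get ratio $2T/B$, run the base learner on the $K$ arms with $u_t=r_t$, $\Lambda_t=1$, $q=B/(2T)$ and $\delta=1/T$, and pull the void arm when it is not selected. By Hoeffding's inequality and Lemma \ref{lem:base}, for large $T$ it is selected at most $B-1$ times and $\REW\ge q\,\OPT-R$, with probability at least $1-1/T$. Finally $R+1\le A$. \qed
\end{proof}

\subsection{Necessity of the Budget Condition}

Theorem \ref{th:main} asks for a budget of order $\sqrt T$, up to factors of $\sqrt K$ and logarithms. This exponent cannot be lowered. The example is a zero-drift random walk, a device also used in \cite{kk}.

\begin{lemma}[Small Budgets]\label{lem:small}
For $s=m=1$ and $K=3$ there is a random instance with $\OPT=T$ on which every learner has $\E[\REW]\le2B\sqrt T$. Hence $\alpha^*\ge T^c/3$ whenever $B\le T^{1/2-c}$ and $A\le T^{1-c}$.
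\end{lemma}
\begin{proof}
Give arms $1$ and $2$ reward $1$ and consumptions $\sigma_t$ and $-\sigma_t$, where the $\sigma_t$ are independent uniform signs. Their equal mixture consumes nothing, so $\OPT=T$. The learner's consumption after $n$ non-void pulls is a simple random walk $X_n$. Only the void arm is allowed once the walk reaches $b=\lfloor B\rfloor$. By the reflection principle, the probability that it has not done so after $n$ steps is $\Pr(-b\le X_n<b)$. This range contains at most $b$ possible values of $X_n$, each of probability at most $1/\sqrt{n+1}$. Summing over $n<T$ gives $\E[\REW]\le2b\sqrt T$. \qed
\end{proof}

%%%%%%%%%%%%
\section{Summary and Conclusions}

We have determined how replenishment changes the competitive ratio of adversarial bandits with knapsacks. With one replenishable resource, an exact penalty on running sums keeps FTRL feasible, and prefix feasibility of the comparator lets a second learner produce the supply that the first one needs. The resulting ratios are $\ln(T/A)$ without ordinary resources and $\ln(T/A)\ln(T/B)$ with them, and both are optimal to first order. With two replenishable resources the known ratio of order $T/B$ cannot be improved. Theorems \ref{th:logs} and \ref{th:two} use polylogarithmically many arms, and we have not determined the optimal ratios for a constant number of arms. We also leave open whether the same adversarial ratios can be combined with sublinear regret on i.i.d.\ inputs.

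%%%%%%%%%%%%
\section*{Appendix A: Proofs}

\subsection*{Proof of Lemma \ref{lem:base}}
\begin{proof}
By linearity it is enough to treat each expert $e$. Let
\[
Y_t=\frac{\chi_tu_t(a_t)-q\,u_t(\pi_{t,e})}{\Lambda_t}=(\chi_t-q)-2\big(\chi_tg_t(a_t)-q\,g_t(\pi_{t,e})\big),
\]
and note that $g_t\in[0,1]$. We will show that $\sum_{t=t_0}^\tau Y_t\ge-R$ on every interval. The lemma then follows from
\[
\sum_{t=t_0}^\tau\Lambda_tY_t=\Lambda_{t_0}\sum_{t=t_0}^\tau Y_t+\sum_{i=t_0+1}^\tau(\Lambda_i-\Lambda_{i-1})\sum_{t=i}^\tau Y_t\ge-\Lambda_\tau R.
\]
Since $|Y_t|\le2$, we may assume $\iota\le KT$. Sums over $t$ below run from $t_0$ to $\tau$.

\textit{Estimated losses}: Put $z_{t,e}=\pi_{t,e}(a_t)Z_t\ge0$ and $\mu_t=-\theta^{-1}\ln\sum_fw_{t,f}\exp(-\theta z_{t,f})$. Update \eqref{eq:update} gives $w_{t_0,e}\ge1/(NT)$ and $w_{t+1,e}\ge(1-1/T)w_{t,e}\exp(\theta(\mu_t-z_{t,e}))$. Also $w_{\tau,e}\exp(\theta(\mu_\tau-z_{\tau,e}))\le1$ and $(1-1/T)^{T-1}\ge1/3$. Hence
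\[
\sum_t(\mu_t-z_{t,e})\le\ln(3NT)/\theta\le\iota/\theta.
\]
Next, $\sum_fw_{t,f}z_{t,f}=x_t(a_t)Z_t=\chi_tg_t(a_t)-\theta Z_t$ and $\sum_fw_{t,f}z_{t,f}^2\le x_t(a_t)Z_t^2\le Z_t$. Using $\exp(-v)\le1-v+v^2/2$ for $v\ge0$, and $\ln(1+v)\le v$, we get $\mu_t\ge\chi_tg_t(a_t)-\frac32\theta Z_t$. Therefore
\begin{align}
\sum_t\chi_tg_t(a_t)\le\sum_tz_{t,e}+\frac\iota\theta+\frac{3\theta}2\sum_tZ_t.\label{eq:pathwise}
\end{align}

\textit{Concentration}: Let $p_t\in[0,1]^K$ be determined by the history before round $t$. When $\chi_t=1$, put $v=\theta g_t(a_t)/x_t(a_t)$. Then $\theta Z_t\le v/(1+v)\le\ln(1+v)$, and so $\exp(\theta p_t(a_t)Z_t)\le1+p_t(a_t)v$. When $\chi_t=0$ we have $Z_t=0$. The conditional expectation of $\exp(\theta p_t(a_t)Z_t)$ is thus at most $1+\theta q\langle p_t,g_t\rangle\le\exp(\theta q\langle p_t,g_t\rangle)$. By Ville's inequality for non-negative supermartingales, for each $t_0$ the bound
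\[
\sum_tp_t(a_t)Z_t\le q\sum_t\langle p_t,g_t\rangle+\iota/\theta\qquad\text{for all }\tau
\]
fails with probability at most $\exp(-\iota)$. We apply it with $p_t=\pi_{t,e}$ for each expert, and with $p_t=(1,\dots,1)$. The latter gives $\sum_tZ_t\le KT+\iota/\theta$. By the maximal form of Hoeffding's inequality, for each $t_0$ the bound $\sum_t(q-\chi_t)\le\sqrt{T\iota/2}$ for all $\tau$ also fails with probability at most $\exp(-\iota)$. The total failure probability is at most $(N+2)T\exp(-\iota)=\delta/3$.

When all of these bounds hold, \eqref{eq:pathwise} gives
\[
\sum_t\big(\chi_tg_t(a_t)-q\,g_t(\pi_{t,e})\big)\le\frac{2\iota}\theta+\frac32\theta KT+\frac32\iota\le5\sqrt{KT\iota}.
\]
Hence $\sum_tY_t\ge-\sqrt{T\iota/2}-10\sqrt{KT\iota}\ge-R$. \qed
\end{proof}

\end{document}
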